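# Limits of Personalization in Federated Classification with Heterogeneous Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning with heterogeneous differential privacy (DP), some clients opt out of privacy, the server broadcasts a private global model, and each client personalizes it on local data. We ask how accurate any such protocol can be for agnostic binary classification when all clients sample from one distribution. We construct a class of VC dimension two on which a private broadcast can carry almost no information about the labels. For every $(\epsilon,\delta)$-DP mechanism on $n$ examples and every $\eta>0$, there are two realizable distributions, with the same features and opposite labels, whose output laws are within $8n\delta+\eta$ in total variation. No class of VC dimension one has this property.

We then find the worst-case value of personalization over classes of VC dimension $V\ge2$. Let the opted-out clients hold $k$ examples, let $\kappa=V+k$, and let the private clients' $\delta$'s be small. On some class, every broadcast protocol leaves a private client with $m$ examples and constant $\epsilon$ a worst-case excess error $\Omega\big(V/\sqrt{\kappa(\kappa+m)}\big)$, however many private clients take part. Given polynomially many private clients, a proximal personalization algorithm matches this on every class, up to a factor $O\big(\sqrt{\log(e+\kappa/V)}\big)$.

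## 1 Introduction

Federated learning (FL) trains a model on data that remain with the clients [2]. Differential privacy [3] limits what the model reveals about them. Since clients need not want the same protection, Aldaghri, Mahdavifar and Beirami [1] proposed FedHDP. It gives extra weight to clients who opt out of privacy, and then personalizes the global model with the proximal objective of Ditto [4]. In a Gaussian regression model, they show that this is Bayes optimal given the noisy updates. They also find that privacy makes personalization useful even when the data are homogeneous, and their experiments show gains for clients who opt out. We ask how large these benefits can be for classification, with an arbitrary server mechanism and an arbitrary personalization rule.

Most theory for unequal privacy concerns a single released estimate [5, 6, 7]. In classification, the opted-out data play the role of the public sample in semi-private learning [8]. With enough private data, $k$ public examples give excess error $O(V/k)$, and order $1/k$ is unavoidable for classes of infinite Littlestone dimension [9, 10]. This lower bound rests on the impossibility of privately learning thresholds [11]. Recent lower bounds for private learning include [12, 13]. Such results limit the accuracy of the released classifier, but a poor classifier could still be very informative to a client who has data of its own.

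Aliakbarpour et al. [14] study such clients, in what they call the billboard model, and separate it from joint DP. Their clients have different tasks, and their lower bounds vanish at fixed dimension as the number of clients grows. For homogeneous clients, constant $V$ and no opt-outs, the results above place the optimal error only between $1/m$ and $1/\sqrt m$. The first rate treats the client's own data as public, and the second ignores the federation. We show that the second is the truth for some class with $V=2$.

### Organization & Our Contributions

- In Section 2, we define broadcast protocols with heterogeneous DP.
- In Section 3, we give a class of VC dimension two on which no DP mechanism with small total $\delta$ can always tell labels from their negations. We show that dimension two is the smallest possible, and derive a lower bound for personalized models.
- In Section 4, we give an algorithm for every VC class that nearly matches the lower bound when there are enough private clients. This yields the worst-case value of personalizing and of opting out.

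Proofs are in the appendices.

## 2 Privacy Guarantees for Broadcast Protocols

**Federated classification:** Let $H$ be a class of binary functions on a countable domain. Client $i\in[N]$ holds a dataset $S_i$ of $n_i$ labeled examples. All examples are independent draws from one unknown distribution $D$. Write $\mathrm{err}(h)=\Pr_D[h(x)\ne y]$ and $\mathrm{opt}=\inf_{h\in H}\mathrm{err}(h)$. We call $D$ *realizable* if some $h\in H$ has zero error. We write $\bar D$ for $D$ with every label flipped, and $\mathrm{TV}$ for total variation distance.

**Privacy guarantees:** A trusted server broadcasts $B=M(S_1,\dots,S_N)$, which may take values in any measurable space. For inputs $S,S'$ that differ only in the dataset of client $i$, and every event $O$, we require
$$\Pr[M(S)\in O]\le e^{\epsilon_i}\Pr[M(S')\in O]+\delta_i,\qquad \epsilon_i<\infty .$$
Opting out is the choice $\delta_i=1$. The definition in [1] removes a client instead of replacing its data. An $(\epsilon,\delta)$ guarantee of that kind implies ours with parameters $(2\epsilon,(1+e^\epsilon)\delta)$.

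**Objective at the clients:** Client $j$ computes a classifier $\hat h_j$ from $B$, $S_j$ and fresh randomness. The classifier need not lie in $H$. Its *excess error* is $\mathbb E\,\mathrm{err}(\hat h_j)-\mathrm{opt}$.

The broadcast may contain the global models of arbitrarily many rounds. Thus FedHDP is a broadcast protocol once its client-sampling and batching coins are included in $B$. Secret messages from the server to individual clients are excluded.

## 3 Analyzing Heterogeneous Differential Privacy in Federated Classification

### 3.1 What the Server Can Convey

**Theorem 1 (Indistinguishable labels).** *There is a class $H^*$ of VC dimension two on a countable domain with the following property. Let $M$ be a mechanism on $n$ examples that is $(\epsilon,\delta_l)$-DP in its $l$-th example, with $\epsilon<\infty$, and let $\eta>0$. Then there is a finitely supported $D$ such that $D$ and $\bar D$ are both realizable and*
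$$\mathrm{TV}\big(M(D^n),M(\bar D^n)\big)\le 8\sum_{l=1}^n\delta_l+\eta .$$

When $\sum_l\delta_l$ is small, even an observer who knows $D$ and $\bar D$ exactly can do little better than guess which one the server saw. This is stronger than the failure of private learning. Thresholds are not privately learnable, yet the next result applies to them.

**Proposition 2 (Dimension one).** *Let $H$ have VC dimension at most one, and let $\epsilon>0$. Some $(\epsilon,0)$-DP mechanism on $n=O(1+1/\epsilon)$ examples satisfies $\mathrm{TV}(M(D^n),M(\bar D^n))\ge 1/2$ whenever $D$ and $\bar D$ are both realizable.*

The proof of Theorem 1 builds a graph of learning problems, in which neighbors share a large random sample of their labeled examples. Privacy forces neighbors to produce nearly the same output law. A spectral gap then forces a typical problem and its negation to do so as well.

The difficulty is that sharing arbitrary samples tends to create large shattered sets. We order the points of each problem and take the hypotheses to be down-sets. The highly acyclic finite groups of Otto [15] let us glue the problems so that they locally form a tree. Down-sets in such a structure shatter no three points.

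### 3.2 Lower Bound for Personalized Models on Clients

Define
$$\rho(\kappa,m)=\frac{V}{\sqrt{\kappa(\kappa+m)}} .$$

**Theorem 3 (Personalization lower bound).** *For every $V\ge2$ there is a class of VC dimension at most $V$ with the following property. Take any number of clients, any dataset sizes and privacy parameters, and any broadcast protocol. Let client $j$ have $m\ge0$ examples and $\delta_j\le1/8$, and put $\kappa_j=V+\sum_{i\ne j}\delta_in_i$. Then, for some finitely supported $D$, the excess error of client $j$ is at least*
$$e^{-\epsilon_j}\,\rho(\kappa_j,m)/3072 .$$

The other clients' $\epsilon_i$ do not appear in the bound. If nobody opts out, $\sum_i\delta_in_i=O(V)$ and $\epsilon_j=O(1)$, then the bound has order $\sqrt{V/(V+m)}$. The client attains this rate by training alone.

## 4 Proximal Personalization with Opted-Out Clients

Let $H$ be any class of VC dimension at most $V$, where $V\ge1$. Suppose that the opted-out clients hold $k$ examples in total, and that $N_{\rm p}$ private clients hold at least one example each. Let $m_{\max}=\max_i n_i$, and set
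$$\kappa=V+k,\qquad \Lambda=\log(e+\kappa/V),\qquad \lambda_0=\sqrt{\kappa/(\kappa+m_{\max})}.$$
Write $d(h,f)=\Pr_D[h(x)\ne f(x)]$. The empirical versions of $\mathrm{err}$ and $d$ are $\widehat{\mathrm{err}}$ and $\hat d$. The symbols $C,C_0,C_1$ denote absolute constants.

**Algorithm 1.**

*At the server:*

1. For each labeling of the $k$ opted-out points realized by $H$, train the one-inclusion predictor [18] on that labeling. Call the resulting list $\mathcal F$.
2. Take the first example of each private client. On these examples, compute $\hat q(f)=\min_{h\in H}\{\widehat{\mathrm{err}}(h)+\lambda_0\hat d(h,f)\}$ for each $f\in\mathcal F$.
3. Broadcast $f\in\mathcal F$ with probability proportional to $\exp(-\epsilon N_{\rm p}\hat q(f)/4)$.

*At a client with $m$ examples:*

4. Set $\lambda=C_1\sqrt{\kappa\Lambda/m}$. If $\lambda\ge1$ or $m=0$, use $f$.
5. Otherwise, minimize $\widehat{\mathrm{err}}(h)+\lambda\hat d(h,f)$ over $h\in H$ on the local examples that the server did not use.

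Step 1 follows [8, 9, 10], and step 3 is the exponential mechanism [21]. The score is an analogue of the Moreau envelope used in [20], and it favors a global model that is *near* a good classifier. Step 5 is Ditto with disagreement in place of squared distance.

**Theorem 4 (Upper bound).** *Algorithm 1 is $(\epsilon,0)$-DP for every private client. Let $\alpha=\rho(\kappa,m_{\max})$, and suppose that*
$$N_{\rm p}\ge CV\log(k+2)\Big(\frac1{\alpha^2}+\frac1{\epsilon\alpha}\Big).$$
*Then, for every $D$, a client with $m$ examples has excess error*
$$O\Big(\min\Big\{\frac V\kappa,\;V\sqrt{\frac{\Lambda}{\kappa m}}\Big\}\Big)=O\big(\sqrt\Lambda\,\rho(\kappa,m)\big).$$

### Privacy-Utility Trade-off

Suppose that $V\ge2$ and that there are sufficiently many private clients. Suppose also that they have $\epsilon_i=\Theta(1)$, $\delta_i\le1/8$, and $\sum\delta_in_i=O(\kappa)$, where the sum is over private clients. The optimal excess errors, in the worst case over classes and distributions, then have the following orders.

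| Model used by a client with $m$ examples | Excess error |
|---|---|
| Local training only (classical) | $V/\sqrt{V(V+m)}$ |
| Global model only | $V/\kappa$ |
| Personalized model, client stays private | $V/\sqrt{\kappa(\kappa+m)}$, up to $\sqrt\Lambda$ |
| Best model after the client opts out | $V/(\kappa+m)$ |

For the lower bounds in the second and fourth rows, regard the model as the broadcast and apply Theorem 3 to an extra client with no data.

Up to the factor $\Lambda$, the opted-out data therefore *multiply* a private client's effective sample size by $\kappa/V$. In the Gaussian model of [1] with homogeneous data, the two sources of information only add. Opting out improves the client's own rate by a further factor $\sqrt{1+m/\kappa}$, up to $\sqrt\Lambda$.

**Remark:** The last gap is caused by the broadcast. Fix $V,k,m_{\max}$ and $\epsilon\le1$, and let $\delta=N^{-2}$. For each private client $j$, run steps 1–3 with $S_j$ treated as opted out and with privacy parameter $\epsilon/\sqrt{8N\log(1/\delta)}$. Send the result only to $j$. By advanced composition [3], the messages sent to the other clients are together $(\epsilon,\delta)$-DP in each private dataset. For large $N$, Theorem 4 gives each private client error $O(V/(\kappa+m))$.

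## 5 Conclusion

We determined, up to a factor $O(\sqrt\Lambda)$, what a private broadcast followed by personalization can guarantee over classes of VC dimension $V\ge2$. The result assumes homogeneous data, many private clients, constant $\epsilon$ and small $\delta$. Without opt-outs, the guarantee has the same order as local training. With opt-outs, it exceeds those of both the global and the local model once $V\ll k$ and $\kappa\Lambda\ll m$. We leave open whether the factor $\sqrt\Lambda$ is necessary.

## References

[1] N. Aldaghri, H. Mahdavifar, A. Beirami. Federated learning with heterogeneous differential privacy. arXiv:2110.15252.

[2] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[4] T. Li, S. Hu, A. Beirami, V. Smith. Ditto: Fair and robust federated learning through personalization. ICML, 2021.

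[5] S. Chaudhuri, K. Miagkov, T. Courtade. Mean estimation under heterogeneous privacy demands. arXiv:2310.13137.

[6] A. Lowy, Z. Li, T. Huang, M. Razaviyayn. Optimal differentially private model training with public data. ICML, 2024.

[7] E. Cyffers, J. Ziani. Limits of personalizing differential privacy budgets. arXiv:2605.13503.

[8] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: Pure vs. approximate differential privacy. RANDOM, 2013.

[9] N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS, 2019.

[10] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT, 2022.

[11] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.

[12] P. Dharangutte, A. Sanyal. New lower bounds for private PAC learning. arXiv:2610.41980.

[13] U. Stemmer, E. Tsfadia. Refuting the log-star conjecture for private learning. arXiv:2611.39890.

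[14] M. Aliakbarpour, K. Bairaktari, A. Smith, M. Swanberg, J. Ullman. Privacy in metalearning and multitask learning: Modeling and separations. arXiv:2412.12374.

[15] M. Otto. Highly acyclic groups, hypergraph covers, and the guarded fragment. *J. ACM* 59(1), 2012. See also: Acyclicity in finite groups and groupoids, arXiv:1806.08664.

[16] A. Marcus, D. Spielman, N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Ann. Math.* 182, 2015.

[17] F. Gavril. The intersection graphs of subtrees in trees are exactly the chordal graphs. *J. Combin. Theory B* 16, 1974.

[18] D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Inform. Comput.* 115, 1994.

[19] Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.* 62, 2001.

[20] C. Dinh, N. Tran, T. Nguyen. Personalized federated learning with Moreau envelopes. NeurIPS, 2020.

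[21] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[22] M. Bun et al. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC, 2023.

[23] V. Chepoi, B. Estellon, Y. Vaxès. Covering planar graphs with a fixed number of balls. *Discrete Comput. Geom.* 37, 2007.

## Appendix: Organization & Contents

- Appendix A constructs the class $H^*$.
- Appendix B proves Theorems 1 and 3 and Proposition 2.
- Appendix C proves Theorem 4.
- Appendix D discusses limitations.

## A Construction of the Hard Class

We use two published theorems. If a group $G$ is generated by $E$ and $A\subseteq E$, we write $G[A]$ for the subgroup generated by $A$.

**Lemma 5 (Acyclic groups, Otto [15]).** *For every finite set $E$ and integer $\ell_0$, there is a finite group $G$, generated by involutions $e\in E$, with the following properties.*

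1. *In a word over $E$ that equals $1$ in $G$, every letter occurs an even number of times.*
2. *Suppose that $w_1\cdots w_\ell=1$, where $2\le\ell\le\ell_0$, $A_t\subseteq E$ and $w_t\in G[A_t]$. Then for some $t$, with indices modulo $\ell$,*
$$w_t\in G[A_{t-1}\cap A_t]\cdot G[A_t\cap A_{t+1}].$$

In Otto's terminology, $G$ is compatible with the Cayley graph of $\mathbb Z_2^E$ and has no coset cycles of length at most $\ell_0$.

**Lemma 6 (Signings, Marcus–Spielman–Srivastava [16]).** *For $r\ge2$, the edges of any finite $r$-regular graph can be given signs $\pm1$ so that the largest eigenvalue of the signed adjacency matrix is at most $2\sqrt{r-1}$.*

### A.1 Setup

We build one finite *gadget* for each triple of positive integers $(n,L,K)$ with $K\ge16nL$. Elements of $[K]$ are called *colors*.

**Generators:** Let $\Pi$ be the set of injections $\pi:[16]\times[n]\times[L]\to[K]$, and let $E=\Pi\times[16]$. The generator $e=(\pi,a)$ carries the $n\times L$ array of colors $\pi(a,\cdot,\cdot)$. Let $E_c$ be the set of generators whose array contains the color $c$. By injectivity, $E_c$ contains at most one generator with any given $\pi$.

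Take $G$ from Lemma 5 with $\ell_0=6K$, and put $G_\pi=G[\{\pi\}\times[16]]$. By Lemma 5(1), the generators are distinct and nontrivial, so the Cayley graph of $G_\pi$ is simple and 16-regular. Give it a signing $s_\pi$ from Lemma 6.

**Instances:** Let
$$\Omega=G\times\prod_{\pi\in\Pi}G_\pi\times\{\pm1\}.$$
The generator $e=(\pi,a)$ acts on $v=(g,(u_{\pi'})_{\pi'},\sigma)$ by
$$g\mapsto ge,\qquad u_\pi\mapsto u_\pi e,\qquad \sigma\mapsto\sigma\, s_\pi(\{u_\pi,u_\pi e\}),$$
and leaves the other coordinates fixed. Denote the result by $ve$. Let $-v$ be $v$ with $\sigma$ negated. The map $v\mapsto ve$ is an involution and commutes with negation. Words over $E$ act letter by letter.

**Points:** For a color $c$, the point $x_c(v)$ is the orbit of $v$ under words over $E_c$, tagged with the color $c$. Thus
$$x_c(ve)=x_c(v)\quad\text{for every } e\in E_c. \tag{1}$$
Two distinct points are *adjacent* if their orbits intersect. Adjacent points have different colors. Write $x\preceq x'$ if $x=x'$, or if some path from $x$ to $x'$ has increasing colors. This relation is transitive.

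**Hypotheses:** Let $h_v$ be the indicator of $\{x:x\preceq x_K(v)\}$. The domain of $H^*$ is the disjoint union of the point sets of all gadgets. The class consists of all the $h_v$, each extended by zero outside its gadget.

### A.2 Realizability and VC Dimension

**Lemma 7 (Short words).** *Let $w=w_1\cdots w_\ell$, where $\ell\le6K$ and $w_t$ is a word over $E_{c_t}$. If $w=1$ in $G$, then $w$ acts trivially on $\Omega$.*

*Proof.* First let $\ell=1$. At most one letter of $E_{c_1}$ moves the coordinate $u_\pi$, and that letter occurs an even number of times. So $u_\pi$ crosses a single edge an even number of times. It returns to its start and contributes the sign $+1$. Hence $w$ acts trivially. In particular,

$(*)$ two words over the same $E_c$ that are equal in $G$ act identically on $\Omega$.

Now let $\ell\ge2$. By Lemma 5(2), some $w_t$ equals $w'w''$ in $G$, where $w'$ is a word over $E_{c_{t-1}}\cap E_{c_t}$ and $w''$ is a word over $E_{c_t}\cap E_{c_{t+1}}$. By $(*)$, substituting $w'w''$ for $w_t$ does not change the action.

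A cyclic shift of the factors conjugates $w$, so we may assume that $t=2$. Absorb $w'$ into $w_1$, and absorb $w''$ into $w_3$, or into $w_1$ if $\ell=2$. This leaves $\ell-1$ factors, and the claim follows by induction. ∎

**Lemma 8 (Realizability).** *For all $v$ and $c$, we have $h_v(x_c(v))=1$ and $h_v(x_c(-v))=0$.*

*Proof.* The orbits $x_c(v)$ and $x_K(v)$ both contain $v$, which gives the first claim.

Suppose that $x_c(-v)\preceq x_K(v)$. A path witnessing this has at most $K$ points. Moving within each of its orbits in turn gives a word $w=w_1\cdots w_\ell$ as in Lemma 7, with $\ell\le K$ and $vw=-v$. The first coordinate shows that $w=1$ in $G$. Lemma 7 then gives $vw=v$, a contradiction. ∎

**Lemma 9 (Local chordality).** *The adjacency graph has no induced cycle of length between $4$ and $6K$.*

*Proof.* Suppose that $z_1,\dots,z_\ell$ is such a cycle, with colors $c_1,\dots,c_\ell$. Choose $v_t\in z_{t-1}\cap z_t$, and a word $w_t$ over $E_{c_t}$ with $v_tw_t=v_{t+1}$. The first coordinate shows that $w_1\cdots w_\ell=1$ in $G$.

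Take $t,w',w''$ from Lemma 5(2), as in the proof of Lemma 7. By $(*)$, we have $v_tw'w''=v_{t+1}$. The instance $v_tw'$ lies in $z_{t-1}$, because $w'$ is a word over $E_{c_{t-1}}$. It also lies in $z_{t+1}$, because $w''$ is a word over $E_{c_{t+1}}$. So $z_{t-1}$ and $z_{t+1}$ are adjacent, and the cycle is not induced. ∎

The next argument is in the spirit of the VC bound for balls in minor-free graphs [23].

**Lemma 10 (VC dimension).** *The class $H^*$ has VC dimension at most two.*

*Proof.* Suppose that $z_1,z_2,z_3$ are shattered. They lie in one gadget, since some hypothesis contains all three. For each $t\in\{1,2,3\}$ there is a point $y_t$ that lies above the other two but satisfies $z_t\not\preceq y_t$.

Let $U_t$ be the union of two increasing paths to $y_t$, one from each of those two points. Each $U_t$ is connected, and any two of the $U_t$ share one of $z_1,z_2,z_3$. Their union has at most $6K$ points, so it induces a chordal graph by Lemma 9.

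A chordal graph is the intersection graph of a family of subtrees of a tree [17]. In this representation, the union of the subtrees of the points of $U_t$ is itself a subtree. These three subtrees meet pairwise, so they have a common node by the Helly property. Hence there are points $b_t\in U_t$ that are pairwise equal or adjacent.

Let $b$ be one of $b_1,b_2,b_3$ with least color. Then $b\preceq b_t\preceq y_t$ for every $t$. Since $b$ lies on one of the chosen paths, some $z_t$ satisfies $z_t\preceq b$. For that $t$ we get $z_t\preceq y_t$, a contradiction. ∎

### A.3 Expansion

Below, $v\in\Omega$ and $e\in E$ are uniform and independent.

**Lemma 11 (Odd functions).** *If $\psi:\Omega\to\mathbb R$ satisfies $\psi(-v)=-\psi(v)$, then*
$$\mathbb E|\psi(v)|\le2\,\mathbb E|\psi(v)-\psi(ve)|.$$

*Proof.* Put $\phi=\mathrm{sign}(\psi)\sqrt{|\psi|}$. Since $\phi$ is odd, we can write $\phi(g,u,\sigma)=\sigma\phi_0(g,u)$.

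Fix $\pi$. Under the generators $\{\pi\}\times[16]$, the orbit of a pair $(g,u)$ is obtained by multiplying $g$ and $u_\pi$ by the same element of $G_\pi$. The coordinate $u_\pi$ therefore identifies this orbit with the Cayley graph of $G_\pi$. On each orbit, the sum of $\phi(v)\phi(ve)$ over the pairs $(g,u)$ and the 16 generators is the quadratic form of the signed adjacency matrix at $\phi_0$. Applying Lemma 6 and averaging over orbits and over $\pi$ gives
$$\mathbb E[\phi(v)\phi(ve)]\le\tfrac{2\sqrt{15}}{16}\,\mathbb E\phi^2\le\tfrac12\,\mathbb E\phi^2 .$$
Thus $\mathbb E(\phi(v)-\phi(ve))^2\ge\mathbb E\phi^2=\mathbb E|\psi|$. Finally, $(\phi(v)-\phi(ve))^2\le2|\psi(v)-\psi(ve)|$, as one checks separately for equal and for opposite signs. ∎

## B Derivations for the Lower Bounds

### B.1 The Broadcast from the Server

The first lemma says that a private mechanism barely notices when a distribution is replaced by a large sample from it. Related links between privacy and sample-independence appear in [22].

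**Lemma 12 (Subsampling).** *Let $\nu_1,\dots,\nu_K$ be probability measures with $\nu_c(O)\le e^\epsilon\nu_{c'}(O)+\delta$ for all $c,c',O$. Let $\nu$ be their average. For independent uniform colors $c_1,\dots,c_L$,*
$$\mathbb E\,\mathrm{TV}\Big(\frac1L\sum_{t=1}^L\nu_{c_t},\,\nu\Big)\le\delta+\frac12\sqrt{e^\epsilon/L}.$$

*Proof.* Split the density $\varphi_c=d\nu_c/d\nu$ into $a_c=\min(\varphi_c,e^\epsilon)$ and $b_c=(\varphi_c-e^\epsilon)_+$. Averaging the hypothesis over $c'$ and taking $O=\{\varphi_c>e^\epsilon\}$ gives $\int b_c\,d\nu\le\delta$. So the sample average of the $b_c$ is within $2\delta$ of its mean in $L^1(\nu)$.

Pointwise, $\mathbb E_c\,a_c^2\le e^\epsilon\,\mathbb E_c\,\varphi_c=e^\epsilon$. So the sample average of the $a_c$ has expected $L^1(\nu)$ distance at most $\sqrt{e^\epsilon/L}$ from its mean. Add the two bounds and divide by two. ∎

For $\gamma\in[0,1]$, define a distribution $D_v^\gamma$ as follows. Draw a uniform color $c$ and a uniform sign $\tau$. Output the point $x_c(\tau v)$, with label $1$ with probability $(1+\tau\gamma)/2$. By Lemma 8, the $2K$ possible points are distinct and $h_v$ is a Bayes classifier. Also, $D_{-v}^\gamma$ is $D_v^\gamma$ with its labels flipped.

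**Lemma 13 (Average indistinguishability).** *For all $n,\epsilon$ and $\eta>0$ there is a gadget with the following property. Let $M$ be a mechanism on $n$ examples that is $(\epsilon,\delta_l)$-DP in its $l$-th example. Let $p,\gamma\in[0,1]$, let $R$ be any distribution on examples, and put $D_v=(1-p)R+pD_v^\gamma$. Then*
$$\mathbb E_v\,\mathrm{TV}\big(M(D_v^n),M(D_{-v}^n)\big)\le8p\sum_l\delta_l+\eta .$$

*Proof.* Choose $L$, and then $K\ge16nL$, so that
$$\zeta:=\frac n2\sqrt{e^\epsilon/L}+\frac{(nL)^2}{K}\le\frac\eta8 .$$

Let $I$ be the set of indices of the examples drawn from the component $D_v^\gamma$. Condition on $I$, on the signs and labels of those examples, and on all the other examples. The law of these variables does not depend on $v$. Only the colors of the examples in $I$ remain random. Let $\mu_v$ be the conditional law of the output, and let $\Delta=\sum_{l\in I}\delta_l$.

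For an $n\times L$ array $A$ of colors, let $\mu_{v,A}$ be the output law when each example $l\in I$ instead draws its color uniformly from row $l$ of $A$.

Suppose first that the entries of $A$ are independent and uniform. Pass from $\mu_v$ to $\mu_{v,A}$ one example at a time. At step $l$, fix the earlier rows and let $\nu_c$ be the output law when example $l$ has color $c$. Privacy survives averaging over the other colors, so Lemma 12 applies with $\delta_l$. Summing over $l$ gives
$$\mathbb E_A\mathrm{TV}(\mu_v,\mu_{v,A})\le\Delta+\frac n2\sqrt{e^\epsilon/L}.$$

The array $A_e$ of a uniform generator is uniform among arrays with distinct entries. Its law is within $(nL)^2/K$ of the law of $A$ in total variation. Therefore $\mathbb E_e\mathrm{TV}(\mu_v,\mu_{v,A_e})\le\Delta+\zeta$ for every $v$.

By (1), $\mu_{v,A_e}=\mu_{ve,A_e}$. The pairs $(v,e)$ and $(ve,e)$ have the same law, so the triangle inequality gives
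$$\mathbb E\,\mathrm{TV}(\mu_v,\mu_{ve})\le2(\Delta+\zeta).$$

Take densities of the finitely many $\mu_v$ with respect to their sum. For each output $o$, apply Lemma 11 to $\psi(v)=\mu_v(o)-\mu_{-v}(o)$, and integrate over $o$. This gives
$$\mathbb E\,\mathrm{TV}(\mu_v,\mu_{-v})\le4\,\mathbb E\,\mathrm{TV}(\mu_v,\mu_{ve})\le8\Delta+\eta .$$
Remove the conditioning using the convexity of total variation and $\mathbb E\Delta=p\sum_l\delta_l$. ∎

**Proof of Theorem 1.** Apply Lemma 13 with $p=\gamma=1$, and choose a $v$ for which the distance is at most its average. By Lemma 8, $h_v$ realizes $D=D_v^1$ and $h_{-v}$ realizes $\bar D$. The VC dimension is at most two by Lemma 10, and it is not smaller by Proposition 2. ∎

### B.2 Personalized Models on Clients

**Proof of Theorem 3.** Let $s=\lfloor V/2\rfloor\ge V/3$. The domain consists of $s$ disjoint copies of the domain of $H^*$ and one extra point $x_0$. The class consists of all functions that vanish at $x_0$ and restrict to a member of $H^*$ on each copy. Its VC dimension is at most $2s\le V$.

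Let $B'$ be the broadcast obtained when $S_j$ is replaced in the server's input by a fixed dataset. It is a mechanism on the $n=\sum_{i\ne j}n_i$ other examples. If $n=0$, add one example that it ignores. Each example inherits its owner's guarantee, so $\sum_l\delta_l\le\kappa_j$. Take the gadget of Lemma 13 with $\epsilon=\max_i\epsilon_i$ and $\eta=1/4$, and set
$$p=\frac1{64\kappa_j},\qquad\gamma=\frac12\sqrt{\frac{\kappa_j}{\kappa_j+m}} .$$

For $\mathbf v\in\Omega^s$, let $D_{\mathbf v}$ give weight $p$ to $D^\gamma_{v_a}$ in each copy $a$, and the remaining weight to $(x_0,0)$. The class contains a Bayes classifier for $D_{\mathbf v}$. Draw $\mathbf v$ uniformly, and let $\mathbf v^a$ be $\mathbf v$ with coordinate $a$ negated. We compare what client $j$ sees under $\mathbf v$ and under $\mathbf v^a$.

- By Lemma 13, with the other coordinates fixed, the two laws of $B'$ have average distance at most $8p\kappa_j+1/4=3/8$.
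- The KL divergence for one example is $p\gamma\log\frac{1+\gamma}{1-\gamma}\le4p\gamma^2$. For $S_j$ it is therefore at most $1/64$. By Pinsker's inequality, the two laws of $S_j$ have distance at most $1/8$.

Given $\mathbf v$, the variables $B'$ and $S_j$ are independent. So the two laws of $(B',S_j)$ have average distance at most $1/2$.

Let $\beta_a$ be the probability that $\hat h_j$ disagrees with the Bayes label at a uniform support point of copy $a$, averaged over $\mathbf v$. Define $\beta'_a$ in the same way with $B'$ in place of $B$. In copy $a$, the distributions $D_{\mathbf v}$ and $D_{\mathbf v^a}$ have the same support and opposite Bayes labels. Hence $2\beta_a'\ge1-1/2$.

Now fix $\mathbf v$ and all the datasets. The probability of disagreement is then a $[0,1]$-valued function of the broadcast. The guarantee for client $j$ gives, after averaging, $\beta'_a\le e^{\epsilon_j}\beta_a+\delta_j$. Thus $\beta_a\ge e^{-\epsilon_j}/8$.

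Each disagreement with the Bayes label costs $\gamma$. The excess error averaged over $\mathbf v$ is therefore at least
$$\sum_{a=1}^s p\gamma\beta_a\ge\frac V3\cdot\frac{1}{128\sqrt{\kappa_j(\kappa_j+m)}}\cdot\frac{e^{-\epsilon_j}}8 .$$
Some $\mathbf v$ attains at least this average. ∎

### B.3 Classes of VC Dimension One

**Proof of Proposition 2.** Fix $f\in H$, and let $H_x=\{h\in H:h(x)\ne f(x)\}$. Any two sets $H_x,H_{x'}$ are nested or disjoint, since otherwise $\{x,x'\}$ is shattered. So $H$ has a linear order in which every $H_x$ is an interval. For finite $H$ this is a depth-first order, and the general case follows by compactness.

Let $b(x,x')$ be $1$ if $H_x$ and $H_{x'}$ are nonempty and $H_x$ lies entirely before $H_{x'}$. Let it be $-1$ in the reverse case, and $0$ otherwise. For an example $(x,y)$, let $z=1$ if $y\ne f(x)$, and $z=-1$ otherwise. For a pair of examples, consider the two statistics
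$$z\qquad\text{and}\qquad\tfrac12(z-z')\,b(x,x').$$
Both lie in $[-1,1]$, and both change sign when the labels are flipped.

Let $h$ and $\bar h$ realize $D$ and $\bar D$. Under $D$, almost surely $H_x$ contains exactly one of $h$ and $\bar h$, and it contains $h$ exactly when $z=1$. If $z\ne z'$, then $H_x$ and $H_{x'}$ are disjoint intervals. The second statistic then equals $1$ if $h<\bar h$, and $-1$ otherwise.

With $\theta=\mathbb Ez$, the two means therefore have absolute values $|\theta|$ and $(1-\theta^2)/2$. At least one of these is $0.4$ or more.

Release both averages over $n/2$ disjoint pairs, each with Laplace noise of scale $8/(\epsilon n)$. This is $(\epsilon,0)$-DP. For even $n\ge C(1+1/\epsilon)$, the statistic with the larger absolute mean has the correct sign with probability at least $3/4$, under each of $D$ and $\bar D$. ∎

## C Derivations for Algorithm 1

We use two standard results. First, the one-inclusion predictor trained on $k$ independent points labeled by $h\in H$ has expected disagreement with $h$ at most $2V/(k+1)$ [18]. The second is a bound on relative deviations.

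**Lemma 14 (Li–Long–Srinivasan [19]).** *There is $C_0\ge1$ such that the following holds. Let $\mathcal A$ be a family of sets of VC dimension at most $V$, and let $\beta\in(0,1)$ and $\theta,t>0$. Let $\hat P$ be the empirical measure of $m'$ independent draws from $P$. If $\beta^2\theta m'\ge C_0(V\log(e+1/\theta)+t)$, then with probability at least $1-e^{-t}$,*
$$|\hat P(A)-P(A)|\le\beta(P(A)+\theta)\quad\text{for all }A\in\mathcal A .$$

For $\theta\ge1$, this follows from the usual uniform convergence bound. Throughout this appendix, put $r=V/\kappa$, so that $\alpha=\lambda_0r$.

### C.1 Global Model on the Server

**Lemma 15 (Global model).** *The broadcast is $(\epsilon,0)$-DP for every private client. Under the condition on $N_{\rm p}$ in Theorem 4, every $\lambda'\ge\lambda_0$ satisfies*
$$\mathbb E\inf_{h\in H}\{\mathrm{err}(h)-\mathrm{opt}+\lambda' d(h,f)\}\le4\lambda' r .$$

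*Proof.* The list $\mathcal F$ depends only on opted-out data. One private client changes each score by at most $2/N_{\rm p}$. So step 3 is $(\epsilon,0)$-DP.

Let $q(f)=\inf_h\{\mathrm{err}(h)+\lambda_0d(h,f)\}$. For every $h\in H$, the list contains the predictor trained on the labels of $h$. Its expected distance from $h$ is at most $\min\{1,2V/(k+1)\}\le3r$. Hence $\mathbb E\min_{\mathcal F}q\le\mathrm{opt}+3\lambda_0r$.

By Sauer's lemma, $\log|\mathcal F|\le V\log(k+1)$. Uniform convergence gives
$$\mathbb E\max_{\mathcal F}|\hat q-q|=O\Big(\sqrt{(V+\log|\mathcal F|)/N_{\rm p}}\Big).$$
The exponential mechanism loses at most $4\log|\mathcal F|/(\epsilon N_{\rm p})$ in expected score. The condition on $N_{\rm p}$ makes the total loss from these two sources at most $\alpha$. Thus $\mathbb E\,q(f)-\mathrm{opt}\le4\lambda_0r$.

Since $\mathrm{err}(h)\ge\mathrm{opt}$ on $H$, the infimum in the statement is at most $(\lambda'/\lambda_0)(q(f)-\mathrm{opt})$. ∎

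### C.2 Personalized Models on Clients

**Proof of Theorem 4.** Privacy is part of Lemma 15. Set $C_1=\sqrt{8C_0}$. We show that the excess error is at most $20r\min\{1,\lambda\}$, which gives the stated bound.

If $\lambda\ge1$ or $m=0$, the client uses $f$. Since $\mathrm{err}(f)\le\mathrm{err}(h)+d(h,f)$ for every $h$, Lemma 15 with $\lambda'=1$ bounds the excess error by $4r$.

Otherwise $\lambda_0\le\lambda<1$ and $m>\kappa$. The client is then private, and it has $m'=m-1\ge m/2$ examples that are independent of $f$. Condition on $f$, and define
$$A_h^+=\{(x,y):h(x)\ne f(x),\,f(x)=y\},\qquad A_h^-=\{(x,y):h(x)\ne f(x),\,f(x)\ne y\}.$$
Each of these two families has VC dimension at most $V$. Step 5 minimizes the empirical version $\hat J$ of
$$J(h)=\mathrm{err}(h)-\mathrm{err}(f)+\lambda d(h,f)=(1+\lambda)D(A_h^+)-(1-\lambda)D(A_h^-).$$
Let
$$Z=\sup_{h\in H}\big(|\hat J(h)-J(h)|-\lambda d(h,f)\big)_+ .$$

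Apply Lemma 14 to both families with $\beta=\lambda/2$ and $\theta=r(1+t)$. Its hypothesis holds because $\log(e+1/\theta)\le\Lambda$ and
$$\beta^2\theta m'\ge\lambda^2mr(1+t)/8=C_0V\Lambda(1+t).$$
Since $D(A_h^+)+D(A_h^-)=d(h,f)$, we get $Z\le2\lambda r(1+t)$ with probability at least $1-2e^{-t}$. Integrating over $t$ gives $\mathbb EZ\le6\lambda r$.

For every $h\in H$, the inequality $\hat J(\hat h)\le\hat J(h)$ and the definition of $Z$ give
$$\mathrm{err}(\hat h)\le\mathrm{err}(h)+2\lambda d(h,f)+2Z .$$
Take the infimum over $h$, and apply Lemma 15 with $\lambda'=2\lambda$. The excess error is at most $8\lambda r+12\lambda r=20\lambda r$. ∎

## D Broader Impact & Limitations

The lower bounds are worst-case statements. The class $H^*$ is artificial, its hard distributions depend on the mechanism, and the groups behind it are enormous. Particular classes may admit faster rates, and our results do not contradict the Gaussian analysis or the experiments of [1].

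Theorem 3 weakens as the client's own $\epsilon_j$ grows, and we do not claim that its dependence on $\epsilon_j$ is sharp. It also requires the privacy guarantee to cover everything the client learns from the server. A guarantee that relies on secret client sampling must therefore be recomputed without that secrecy.

Algorithm 1 need not be computationally efficient. Its analysis assumes that the opted-out clients have the same distribution as everyone else, which may fail when privacy choices depend on the data.
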